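# Low-Rank Latency Estimation with Relative Error Guarantees: an Interval Completion Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Latency estimators are judged by the relative error of each entry, whereas the theory of noisy matrix completion bounds additive errors, which are dominated by the largest entries. We prove a relative error guarantee that needs no incoherence or conditioning assumption. Suppose that every entry of an $n\times n$ matrix of rank $r$ is distorted, before sampling, by an arbitrary factor in $[1/\rho,\rho]$, where $\rho\le2$. Then $O(r^{14}(n/\varepsilon)\log(r/\varepsilon))$ uniformly random measurements suffice to predict all but an $\varepsilon$ fraction of the measurements within a factor $\rho(1+\varepsilon)$. This number is independent of the dynamic range $\Delta$ of the data. For fixed $r$, it is optimal up to the factor $\log(1/\varepsilon)$. The running time is $\mathrm{poly}(n)(2+\log\Delta)^{\mathrm{poly}(r/\varepsilon)}$, which is polynomial for fixed $r$ and $\varepsilon$ but exponential in these parameters. The result extends to the entrywise product of a Euclidean distance matrix and a low-rank feature matrix, and to sign matrices without a margin. All three cases follow from one theorem on completing a low-rank matrix from intervals that contain its entries.**

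***Index Terms*—Matrix Completion; Internet Latency Estimation; Relative Error; Sign Rank.**

## I. Introduction

A latency estimation service probes a few pairs of hosts and predicts the round-trip times of all other pairs. Existing services fit Euclidean coordinates [2], [3] or a low-rank matrix [4]. For networks of personal devices, Zhu, Liu, Niu, Li and Zhao [1] combined the two. They wrote the latency matrix as an entrywise product $D\circ F$ of a distance matrix and a low-rank feature matrix, and completed $F$ by reweighted norm minimization. Their evidence for accuracy is empirical, and takes the form usual in this field: the distribution of the *relative* errors $|\hat M_{ij}-M_{ij}|/M_{ij}$.

Existing completion theory says little about this quantity. Latencies are spread over several scales. The Seattle data in [1], for example, have a mean of 0.36 seconds and a maximum of 90.5 seconds. The noise is also multiplicative, because an error in $D$ rescales the corresponding entry of $F$. If half of the entries have size $\Delta$ and the others have size 1, then 1% noise on the large entries outweighs all the small entries in Frobenius norm once $\Delta>100$. An estimator with optimal additive error may therefore be wrong on half of the pairs.

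In this paper, we show that a rank bound alone makes relative error prediction possible from a constant number of probes per node. We make three contributions.

*First*, we solve a more general problem, in which a sample reveals only an interval containing the entry. The endpoints lie on a known grid, and the sampling distribution has bounded density. The number of samples is linear in $n$, polynomial in the rank, and independent of the extent of the grid. The running time is polynomial in $n$ and the grid size when the rank, the accuracy and the density bound are fixed (Theorem 1).

*Second*, we deduce relative error guarantees under adversarial multiplicative noise, both for low-rank matrices and for the model $D\circ F$ of [1]. The positions and features are arbitrary, and the features may have either sign. We also complete matrices of sign rank $r$, up to an $\varepsilon$ fraction of errors, from $n\cdot\mathrm{poly}(r/\varepsilon)$ uniform samples in time $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(n)$.

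*Third*, we introduce an iterative reweighting scheme in which every node has its own weight matrix. Its analysis rests on a dichotomy. Either the reweighted measurements contain a signal that a semidefinite program can detect, or the absence of this signal reveals information about the hidden factors.

Sec. II reviews earlier work, and Sec. III states the results. Sec. IV reduces the hidden factors to finite codebooks. Sec. V presents the reweighting scheme, and Sec. VI completes the proof of the main theorem. Sec. VII discusses the limitations.

## II. Relation to Prior Work

Exact completion of a $\mu_0$-incoherent matrix goes back to Candès and Recht [5], and the optimal order $\mu_0rn\log n$ was reached recently [6], [7]. Kelner, Li, Liu, Sidford and Tian [8] removed incoherence at the cost of recovering 99% of the rows and columns. They use $\tilde O(rn^{1+o(1)})$ samples, and their error is of the order of the Frobenius norm of the noise. Their dependence on $r$ is much better than ours, but their guarantee does not protect small entries from noise on large ones. Max-norm methods [9] also avoid incoherence. Their error scales with the largest entry, so converting it to relative error costs a power of $\Delta$ in samples.

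Relative error bounds are known under additional structure. Király and Theran [10] treat multiplicative noise in rank one, where taking logarithms makes the problem linear. Kleinberg, Slivkins and Wexler [11] estimate all but an $\varepsilon$ fraction of the distances in a doubling metric from common beacons. They use the triangle inequality, which often fails in the data of [1].

For sign matrices, Srebro, Alon and Jaakkola [12] showed that about $nr$ samples suffice if a best-fitting matrix of rank $r$ can be found. Deciding whether an exact fit exists is NP-hard already for $r=3$ [13]. Efficient methods assume a margin [9], or bounded entries and a random link function [14]. Without such assumptions, one can approximate the sign matrix by a block matrix using Haussler's packing bound [15]. This gives $(1/\varepsilon)^{O(r)}$ blocks, and hence a sample bound exponential in $r$.

To our knowledge, no earlier algorithm that runs in polynomial time for fixed rank and accuracy attains relative error, under adversarial multiplicative noise, from a number of samples that is linear in $n$, polynomial in $r$ and independent of $\Delta$. The sources of our techniques are credited where they are used and in Sec. V-C.

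## III. Latency Estimation via Interval Completion

### A. Problem Definition and Model

A *grid* is a set $\mathcal T=\{t_1<\dots<t_L\}$ of $L\ge2$ rationals, each of at most $b$ bits. Every pair $(i,j)\in[n]^2$ carries a nonempty closed interval $I_{ij}$ with endpoints in $\mathcal T\cup\{\pm\infty\}$. Each interval contains at most $w$ grid points, and necessarily at least one. The intervals are fixed before sampling.

A *sample* is an independent draw $(i,j)\sim\mu$ together with $I_{ij}$. The distribution $\mu$ is unknown and satisfies $\mu(i,j)\le\Lambda/n^2$. Uniform sampling is the case $\Lambda=1$.

Let $F$ be any real matrix of rank at most $r$. A pair is an *outlier* if $F_{ij}\notin I_{ij}$. The algorithm knows $n,r,w,\Lambda,\mathcal T$ and the accuracy $\varepsilon$.

Throughout, $p=r+1$, and $C$ denotes sufficiently large absolute constants. All polynomials written $\mathrm{poly}(\cdot)$ have absolute degree. To simplify rounding and a union bound, we assume that $1\le r\le n$, that $w\le4^n$, and that $1/\varepsilon$ is an integer in $[2,n]$.

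### B. Main Theorem

**Theorem 1.** *Suppose that the outliers have $\mu$-measure at most $\varepsilon/(160p^2)$. There is a randomized algorithm that uses*

$$O\!\left(r^{14}\,\frac n\varepsilon\,\log\frac{rw}{\varepsilon}\right) \tag{1}$$

*samples, runs in time $\mathrm{poly}(n,b)\,(2L)^{\mathrm{poly}(r\Lambda/\varepsilon)}$, and outputs a matrix $\hat M$ such that, with probability at least $1-2^{-n}$,*

$$\mu\{(i,j):\hat M_{ij}\notin I_{ij}\}\le\varepsilon .$$

Neither $L$ nor $\Lambda$ appears in (1). Nothing is assumed about the size, coherence, condition number or bit complexity of $F$. The proof occupies Secs. IV–VI.

### C. Consequences

We state the consequences for uniform sampling. We say that $x$ is *within a factor* $\rho$ of $y$ if $x=\lambda y$ for some $\lambda\in[1/\rho,\rho]$. Each corollary holds with probability at least $1-2^{-n}$.

**Corollary 2 (relative error).** *Let $\rho\in[1,2]$ and $\Delta$ be known, and let the nonzero entries of $M$ have absolute values in $[1,\Delta]$. Suppose that $M$ is entrywise within a factor $\rho$ of a matrix of rank at most $r$, except on a fraction $\varepsilon/(160p^2)$ of the pairs.*

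*From $O(r^{14}(n/\varepsilon)\log(r/\varepsilon))$ random entries, one can compute a matrix that is within a factor $\rho(1+\varepsilon)$ of $M$ on all but an $\varepsilon$ fraction of the pairs. The running time is $\mathrm{poly}(n)(2+\log\Delta)^{\mathrm{poly}(r/\varepsilon)}$.*

*Proof.* Let $\mathcal T$ consist of $0$ and the numbers $\pm(1+\varepsilon)^k$ with absolute value in $[1/4,4\Delta]$. Let $I_{ij}$ be the smallest interval with endpoints in $\mathcal T$ that contains $M_{ij}/\rho$ and $\rho M_{ij}$. It contains the low-rank entry unless the pair is exceptional, and all its points are within a factor $\rho(1+\varepsilon)$ of $M_{ij}$. Apply Theorem 1 with $w\le4/\varepsilon$, $L=O(\varepsilon^{-1}\log 2\Delta)$ and $b=O(L\log(1/\varepsilon))$. □

If $\Delta\le n^{O(1)}$, the inequality $(\ln n)^k\le k!\,n$ bounds the running time by $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(n)$. It then remains polynomial while $r/\varepsilon$ is at most a small fixed power of $\log n$.

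**Corollary 3 (distance-feature model).** *Let $D$ be the distance matrix of any $n$ points in $\mathbb R^d$, and let $F$ have rank at most $r_0$. For nonnegative $M$, Corollary 2 holds with $D\circ F$ in place of the low-rank matrix and with $r=\min\{n,(d+2)r_0(r_0+1)/2\}$.*

*Proof.* The matrices $D\circ D$ and $F\circ F$ have ranks at most $d+2$ and $r_0(r_0+1)/2$. Their entrywise product, which is the entrywise square of $D\circ F$, therefore has rank at most $r$. Square the nonnegative grid points and the intervals of the previous proof, apply Theorem 1, and take square roots. □

**Corollary 4 (sign matrices).** *Let $F$ have rank at most $r$ and no zero entry. From $O(r^{14}(n/\varepsilon)\log(r/\varepsilon))$ random signs of its entries, all but an $\varepsilon$ fraction of the signs can be computed in time $2^{\mathrm{poly}(r/\varepsilon)}\mathrm{poly}(n)$.*

*Proof.* Scale $F$ so that all $|F_{ij}|\ge1$, and use the intervals $[1,\infty)$ and $(-\infty,-1]$. □

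A standard example shows that the factor $n/\varepsilon$ is necessary, even without noise.

**Proposition 5.** *Let $\varepsilon\le1/5$ and $r\le\varepsilon n$. For every algorithm using at most $rn/(20\varepsilon)$ uniform samples, there is a $\{0,\pm1\}$-matrix of rank at most $r$ on which the expected fraction of wrong signs is at least $3\varepsilon/2$.*

*Proof.* Take $r$ disjoint groups of $k=\lceil4\varepsilon n/r\rceil\le5\varepsilon n/r$ columns, and set the other columns to zero. Give each row one independent random sign on each group. A given sign is observed with probability at most $(rn/20\varepsilon)\,k/n^2\le1/4$. The expected error is therefore at least $(rk/n)\cdot\frac34\cdot\frac12\ge3\varepsilon/2$. □

## IV. Codebooks from Unobserved Landmarks

We first replace the unknown real factors of $F$ by elements of finite sets. A *codebook* is a pair $(\mathcal U,\mathcal V)$ of finite subsets of $\mathbb R^r$, whose elements are *codewords*. An ordinary net would have a size depending on the conditioning of $F$. Instead, we position each node relative to a few landmarks, in the spirit of [3], [4]. The landmarks occur only in the proof and are never probed.

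**Lemma 1.** *Given $r$, $\mathcal T$ and an integer $s\ge1$, one can compute in time $\mathrm{poly}(b)(2L)^{\mathrm{poly}(rs)}$ a list of codebooks with real algebraic coordinates and $|\mathcal U|,|\mathcal V|\le K=(2sL)^{O(r^2)}$. For every instance of the model, some codebook in the list has an assignment $u_i\in\mathcal U$, $v_j\in\mathcal V$ such that at most $2rn^2/(s+1)$ non-outlier pairs have $\langle u_i,v_j\rangle\notin I_{ij}$.*

*Proof.* We begin with the sampling argument of [16], [17]. Consider a feasible finite system of constraints $\langle u,g_a\rangle\in J_a$ on $u\in\mathbb R^r$, where the $J_a$ are closed intervals. Let $u^\circ$ be its solution of minimum norm.

By the optimality conditions, $u^\circ$ is a nonnegative combination of inward normals of tight constraints. By Carathéodory's theorem, a set $B$ of at most $r$ constraints with linearly independent normals suffices. Hence

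$$u^\circ=V_B^\top(V_BV_B^\top)^{-1}t_B, \tag{2}$$

where $V_B$ has rows $g_a^\top$, $a\in B$, and $t_B$ lists the tight endpoints. For $B=\emptyset$ we read (2) as zero.

Deleting a constraint outside $B$ leaves $u^\circ$ unchanged. So, among $s+1$ constraints, at most $r$ are violated by the minimum-norm solution of the other $s$. By symmetry, the minimum-norm solution of $s$ independent draws from a feasible system violates a further draw with probability at most $r/(s+1)$.

*Existence.* Write $F_{ij}=\langle f_i,g_j\rangle$, and draw $s$ landmark columns uniformly and independently. Let $u_i$ be the minimum-norm solution of the constraints $\langle u,g_j\rangle\in I_{ij}$ over the landmarks $j$, with outlier constraints treated as vacuous. This system is feasible, since $f_i$ satisfies it. For some choice of landmarks, at most $rn^2/(s+1)$ non-outlier pairs have $\langle u_i,g_j\rangle\notin I_{ij}$.

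Fix this choice, and repeat the argument with rows and columns exchanged for the matrix $(\langle u_i,g_j\rangle)$. We obtain vectors $v_j$ and lose at most $rn^2/(s+1)$ further pairs.

*Enumeration.* For $V\in\mathbb R^{s\times r}$, let $\mathcal U(V)$ contain all vectors (2) formed from independent rows of $V$ and values in $\mathcal T$. Let $\mathcal V(V)$ contain all vectors formed in the same way from independent elements of $\mathcal U(V)$. Their sizes are at most $(sL+1)^r$ and $((sL+1)^rL+1)^r$. If $V$ lists the landmark vectors $g_j$, these sets contain all the $u_i$ and $v_j$.

Each codeword is a rational function of $V$ of degree $\mathrm{poly}(r)$. Thus the signs of $(2sL)^{O(r^2)}$ polynomials in $V$, of degree $\mathrm{poly}(r)$, determine which codewords are defined. They also determine the sign of every $\langle u,v\rangle-t$ with $t\in\mathcal T$. Any $V'$ with the same signs as $V$ gives a codebook with the same guarantee.

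Given $S$ polynomials of degree at most $k$ in $N$ variables, with $b'$-bit coefficients, a real algebraic point realizing each feasible sign vector can be computed in time $\mathrm{poly}(b')(2Sk)^{O(N)}$ [18, Ch. 13]. Taking $N=sr$ gives the list. □

## V. Weak Prediction via Iterative Node Reweighting

The midpoints $c_k=(t_k+t_{k+1})/2$, $1\le k<L$, are called *cuts*. An *example* is a tuple $(i,j,c,\sigma)$, where $c$ is a cut outside $I_{ij}$. Its label is $\sigma=1$ if $I_{ij}$ lies above $c$, and $\sigma=-1$ otherwise. In this section we predict labels slightly better than chance.

Put $E(c)=\mathrm{diag}(1,\dots,1,-c)\in\mathbb R^{p\times p}$, so that $(u,1)^\top E(c)(v,1)=\langle u,v\rangle-c$. Given invertible *weight matrices* $P_i,Q_j\in\mathbb R^{p\times p}$, define

$$N_{ijc}=\frac{P_i^\top E(c)Q_j}{\|P_i^\top E(c)Q_j\|_F}. \tag{3}$$

A *rule* consists of such matrices, vectors $\xi_i,\zeta_j\in\mathbb R^p$ and a number $\tau$. Its value $h(i,j,c)$ is $1$ if $\xi_i^\top N_{ijc}\zeta_j>\tau$, and $-1$ otherwise.

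We use the following result of Alon and Naor [19]. There is an absolute constant $c_0\in(0,1]$ such that a real bilinear form can be maximized over sign vectors, within the factor $c_0$, in deterministic polynomial time. Set

$$\kappa=\frac1{5p^2},\qquad \gamma=\frac{c_0\kappa}{2p},\qquad m_0=\lceil Cnp^8\rceil .$$

An event is *overwhelmingly likely* if it fails with probability at most $e^{-C'n}$, where $C'$ can be made as large as needed by increasing $C$.

**Theorem 6.** *Let $\nu$ be a distribution on examples under which each pair has probability at most $\Lambda'/n^2$ and the outliers have total probability at most $\kappa/4$. From $m_0$ independent examples, one can compute in time $\mathrm{poly}(n,b)(2L)^{\mathrm{poly}(r\Lambda')}$ a rule $h$ for which $\mathbb E_\nu[\sigma h]\ge\gamma$ is overwhelmingly likely.*

### A. The Reweighting Algorithm

Apply Lemma 1 with $s=\lceil8r\Lambda'/\kappa\rceil$, and put

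$$\vartheta=\frac{\kappa^2}{8\Lambda'},\qquad \beta=\frac{\vartheta^2}{4p^2}.$$

We attach $p$ linearly independent *copies* to each codeword $u$. They are $x^k=(u'+\delta e_k,1)$ for $k\le r$ and $x^p=(u',1)$, where $u'$ is a rational approximation of $u$ and $0<\delta\le1$.

Choose $\delta$ and the approximation error so small that every inner product between a row codeword and a column codeword changes by less than half the smallest grid gap. The number of bits needed is within the time bound of Lemma 1. Then, for every example $(i,j,c,\sigma)$ and all copies $x^k$ of $u$ and $y^l$ of $v$,

$$\langle u,v\rangle\in I_{ij}\quad\Longrightarrow\quad \sigma\,(x^k)^\top E(c)\,y^l>0. \tag{4}$$

For an invertible matrix $A$, write $\tilde x^k=Ax^k/\|Ax^k\|$ and

$$\varphi_A(u)=\frac1p\sum_{k=1}^p\tilde x^k(\tilde x^k)^\top .$$

This matrix is positive semidefinite with trace 1. Both $\varphi_A(u)$ and $\varphi_A(u)-I/p$ therefore have Frobenius norm at most 1.

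**Lemma 2.** *For every distribution $\pi$ on $\mathcal U$ or on $\mathcal V$, one can compute an invertible $A$ with $\|\mathbb E_{u\sim\pi}\varphi_A(u)-I/p\|_F\le\beta/4$. The time is polynomial in $K$, $p$, $1/\beta$ and the bit size of the data.*

This is an approximate Forster transform [20]. The appendix gives a proof.

We treat the $n$ rows and $n$ columns as $2n$ distinct *nodes*. Each node $a$ keeps a distribution $\pi_a$ on its codewords. We write $\mathrm{avg}_e$ for the average over the sampled examples $e=(i,j,c,\sigma)$, and $N_e=N_{ijc}$. The procedure used in Step 5 is given in Lemma 3 below.

---

**Algorithm 1** Node Reweighting (one trial with one codebook)

1: Let every $\pi_a$ be uniform, and set $R=\lceil16\beta^{-2}\ln K\rceil+1$.

2: **repeat** $R$ times

3: Compute $A_a$ from $\pi_a$ by Lemma 2. Use $P_i=A_i^{-1}$ for rows and $Q_j=A_j^{-1}$ for columns in (3).

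4: Approximately maximize $\mathrm{avg}_e\,\sigma\,\xi_i^\top N_e\zeta_j$ over $\xi_i,\zeta_j\in\{\pm1\}^p$ by [19]. If the value found is at least $c_0\kappa$, **return** $(P,Q,\xi/\sqrt p,\zeta/\sqrt p)$.

5: Choose rows or columns with equal probability. Obtain matrices $H_a$ on that side from Lemma 3, using $T_e(X)=-N_eXN_e^\top$ for rows and $T_e(X)=-N_e^\top XN_e$ for columns.

6: On that side, update $\pi_a(u)\propto\pi_a(u)\exp\big(\tfrac\beta4\langle H_a,\varphi_{A_a}(u)-I/p\rangle\big)$.

7: **end repeat**

---

The intuition is as follows. If the true codewords behaved like independent draws from the $\pi_a$, then $\tilde x^\top N_e\tilde y$ would have mean square about $1/p^2$, however small the original margins were. Step 4 would then succeed. When it fails, the true codewords must differ systematically from such draws. Step 5 guesses the direction of this difference for all nodes at once, with a success probability independent of $n$.

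### B. Convergence Analysis

Fix the codebook and the assignment supplied by Lemma 1. Call an example *bad* if $\langle u_i,v_j\rangle\notin I_{ij}$. Bad examples have $\nu$-probability at most $\kappa/4+2r\Lambda'/(s+1)\le\kappa/2$. We need three properties of the sample.

**(E1)** At most a fraction $\kappa$ of the sampled examples is bad.

**(E2)** For all vectors $\Gamma_a$ of norm at most 1 in any Euclidean space,

$$\mathrm{avg}_e\langle\Gamma_i,\Gamma_j\rangle\le\mathbb E_\nu\langle\Gamma_i,\Gamma_j\rangle+\kappa^2/8 .$$

**(E3)** Every rule satisfies $|\mathrm{avg}_e\,\sigma h-\mathbb E_\nu[\sigma h]|\le\gamma$.

All three are overwhelmingly likely. Property (E1) follows from Hoeffding's inequality.

For (E2), first take scalar signs $\Gamma_a$. Hoeffding's inequality and a union bound show that all $4^n$ choices deviate by at most $\kappa^2/16$, except with probability $2\cdot4^ne^{-m_0\kappa^4/512}$. Grothendieck's inequality, whose constant is below 2, extends the bound to vectors.

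For (E3), a rule has $O(np^2)$ real parameters. Its value is determined by the signs of

$$\tau,\qquad \ell=\xi_i^\top P_i^\top E(c)Q_j\zeta_j,\qquad \ell^2-\tau^2\|P_i^\top E(c)Q_j\|_F^2, \tag{5}$$

which have degree at most 8 in the parameters. A class defined by a bounded number of bounded-degree polynomial tests in $N$ parameters has VC dimension $O(N)$ [21]. For VC dimension $d$, a sample of size $O((d+\ln(1/\eta))/\gamma^2)$ gives uniform deviation at most $\gamma$ with probability $1-\eta$ [22, Ch. 4]. Since $\gamma=\Theta(p^{-3})$, our $m_0$ suffices.

**Lemma 3.** *Assume (E2), and let $T_e$ be linear maps on $\mathbb R^{p\times p}$ of Hilbert–Schmidt norm at most 1. A randomized procedure, given only the sample and these maps, outputs in time $\mathrm{poly}(n,1/\beta)$ matrices $H_i$ with $\|H_i\|_F\le1$ and the following property. For any fixed matrices $X_i,Y_j$ of Frobenius norm at most 1 with*

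$$\mathrm{avg}_e\langle X_i,T_e(Y_j)\rangle\ge\kappa,$$

*we have $\frac1n\sum_i\langle H_i,X_i\rangle\ge\beta$ with probability at least $\beta$. The same holds with rows and columns exchanged.*

*Proof.* Identify $\mathbb R^{p\times p}$ with $\mathbb R^{p^2}$. Let $\mathcal G$ be the convex set of positive semidefinite matrices $G$, with $p^2\times p^2$ blocks $G_{aa'}$ indexed by nodes, such that

$$\mathrm{tr}\,G_{aa}\le1\ \text{ for all }a,\qquad \mathrm{avg}_e\langle T_e,G_{ij}\rangle\ge\kappa/2 .$$

Let $G^{\rm row}$ be the principal submatrix of $G$ on the row nodes.

We first show that $G^{\rm row}$ is large for every $G\in\mathcal G$. Write $G_{aa'}=W_a^\top W_{a'}$ and $\Gamma_a=W_aW_a^\top$. Then $\|\Gamma_a\|_F\le1$ and $\langle\Gamma_a,\Gamma_{a'}\rangle=\|G_{aa'}\|_F^2\ge0$. Cauchy–Schwarz, (E2) and the density bound give

$$\frac{\kappa^2}4\le\mathrm{avg}_e\|G_{ij}\|_F^2\le\Lambda'\Big\langle\frac1n\sum_i\Gamma_i,\ \frac1n\sum_j\Gamma_j\Big\rangle+\frac{\kappa^2}8 .$$

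The column average has norm at most 1, so

$$\|G^{\rm row}\|_F=\Big\|\sum_i\Gamma_i\Big\|_F\ge\vartheta n. \tag{6}$$

The procedure computes a minimizer $G$ of $\|G^{\rm row}\|_F^2$ over $\mathcal G$. It chooses a uniform row node $i'$ and a uniform signed coordinate vector $z\in\mathbb R^{p^2}$, and outputs $H_i=G_{ii'}z$. Every block has norm at most 1, so $\|H_i\|\le1$. If no feasible point is found, it outputs zeros.

Stack the $X_i$ into a vector $X$ and the $Y_j$ into a vector $Y$. Then $(X,Y)(X,Y)^\top\in\mathcal G$. First-order optimality and (6) yield

$$X^\top G^{\rm row}X\ge\|G^{\rm row}\|_F^2\ge\vartheta^2n^2. \tag{7}$$

We will use only the weaker bound $\frac34\vartheta^2n^2$. The slack between $\kappa$ and $\kappa/2$ ensures that $\mathcal G$ contains a ball of inverse polynomial radius, so a sufficiently accurate minimizer is computable in polynomial time.

Put $g_{i'}=\frac1n\sum_iG_{i'i}X_i$. These vectors have norm at most 1, and the average of $\langle g_{i'},X_{i'}\rangle$ is at least $\frac34\vartheta^2$. Hence $\|g_{i'}\|\ge\vartheta^2/4$ for at least a fraction $\vartheta^2/2$ of the rows. For each such row, one of the $2p^2$ choices of $z$ gives

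$$\frac1n\sum_i\langle H_i,X_i\rangle=\langle z,g_{i'}\rangle\ge\frac{\vartheta^2}{4p}\ge\beta .$$

The success probability is at least $\vartheta^2/(4p^2)=\beta$. □

*Proof of Theorem 6.* Assume (E1)–(E3), and consider any iteration of a trial with the fixed codebook. Let $\varphi_a$ be the value of $\varphi_{A_a}$ at the true codeword of node $a$. Let $\bar x_i$ and $\bar y_j$ be the averages of its normalized copies $\tilde x_i^k$ and $\tilde y_j^l$, for rows and columns respectively. Define

$$\omega_e=\frac1{p^2}\sum_{k,l}\big((\tilde x_i^k)^\top N_e\tilde y_j^l\big)^2=\langle\varphi_i,N_e\varphi_jN_e^\top\rangle\in[0,1].$$

*Failure of Step 4 forces small margins.* The number $(\tilde x_i^k)^\top N_e\tilde y_j^l$ is a positive multiple of $(x_i^k)^\top E(c)y_j^l$. If $e$ is not bad, then by (4) its product with $\sigma$ lies in $[0,1]$, and so is at least its own square. Averaging over $k,l$ gives $\sigma\bar x_i^\top N_e\bar y_j\ge\omega_e$. For a bad example, the left side is at least $-1\ge\omega_e-2$. By (E1),

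$$\mathrm{avg}_e\,\sigma\bar x_i^\top N_e\bar y_j\ge\mathrm{avg}_e\,\omega_e-2\kappa. \tag{8}$$

The vectors $\bar x_i,\bar y_j$ lie in $[-1,1]^p$, and a bilinear form attains its maximum over cubes at sign vectors. If Step 4 does not return, this maximum is below $\kappa$. Thus $\mathrm{avg}_e\,\omega_e<3\kappa$.

*Small margins give a useful guess.* Since $\|N_e\|_F=1$,

$$\frac1{p^2}-\omega_e=\big\langle\varphi_i-I/p,\,-N_e\varphi_jN_e^\top\big\rangle+\big\langle\varphi_j-I/p,\,-N_e^\top(I/p)N_e\big\rangle. \tag{9}$$

The left side has average greater than $5\kappa-3\kappa=2\kappa$. One of the two terms on the right therefore has average at least $\kappa$. The maps in Step 5 have Hilbert–Schmidt norm $\|N_e\|_F^2=1$, so Lemma 3 applies on the corresponding side. With probability at least $\beta/2$, Step 5 gives

$$\frac1n\sum_a\langle H_a,\varphi_a-I/p\rangle\ge\beta, \tag{10}$$

where the sum runs over the chosen side.

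*A useful guess increases a bounded potential.* Let

$$\mathcal L=\frac1n\sum_i\ln\pi_i(u_i)+\frac1n\sum_j\ln\pi_j(v_j).$$

Initially $\mathcal L\ge-2\ln K$, and always $\mathcal L\le0$. The function $\psi_a(u)=\langle H_a,\varphi_{A_a}(u)-I/p\rangle$ takes values in $[-1,1]$, and its mean under $\pi_a$ is at most $\beta/4$ by Lemma 2. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\ln\mathbb E_{\pi_a}e^{\beta\psi_a/4}\le\beta^2/16+\beta^2/16=\beta^2/8 .$$

Under (10), Step 6 therefore increases $\mathcal L$ by at least $\beta^2/4-\beta^2/8=\beta^2/8$.

*Conclusion.* Whatever the history, an iteration returns or makes this increase with probability at least $\beta/2$. All $R$ iterations cannot make the increase, because $R\beta^2/8>2\ln K$. A trial thus returns with probability at least $(\beta/2)^R$.

Run $\lceil Cn(2/\beta)^R\rceil$ trials for each codebook, all on the same sample. It is overwhelmingly likely that one returns. As $R$ is linear in $\ln K$, we have $(2/\beta)^R\le(2L)^{\mathrm{poly}(r\Lambda')}$, which gives the stated time.

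Any returned vectors, from any codebook, have unit norm and satisfy $\mathrm{avg}_e\,\sigma\xi_i^\top N_e\zeta_j\ge2\gamma$. For $\tau$ uniform in $[-1,1]$, the expected value of the rule is $\xi_i^\top N_e\zeta_j$. By sorting these numbers we find a $\tau$ with $\mathrm{avg}_e\,\sigma h\ge2\gamma$. Property (E3) completes the proof. □

The number of iterations depends on $K$, but (E2) and (E3) hold for all weight matrices simultaneously. This is why the sample can be reused, and why its size does not depend on the grid. The inequalities above tolerate inverse polynomial errors at the cost of absolute constants, so polynomial precision suffices in every numerical step.

### C. Relationships to Prior Algorithms

The IS-$p$ algorithm [1] reweights the whole matrix by one weight matrix, computed from the previous estimate. Algorithm 1 uses a separate weight matrix at each node, so different pairs can be examined at very different scales.

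Forster transforms are used to create margins for halfspaces when the data vectors are known [23]. Here both vectors in each inner product are hidden, and we transform a distribution over their possible values. Inequality (6) adapts the local-to-global correlation argument of Barak, Raghavendra and Steurer [24]. The minimum-norm step (7) follows the correlation-preserving projection of Hopkins and Steurer [25]. Grothendieck's inequality was used for sparse random samples in [9], [26]. The new step is the dichotomy (8)–(10), which turns a lack of margin into progress on the hidden codewords.

## VI. From Weak Rules to Latency Estimates

### A. Boosting

Suppose that each pair has a fixed set $S_{ij}$ of at most $q$ labeled cuts $(c,\sigma)$ outside $I_{ij}$, efficiently computable from $(i,j,I_{ij})$. A function $f$ is *correct* at $(i,j)$ if $\sigma f(i,j,c)>0$ for all $(c,\sigma)\in S_{ij}$. The next lemma is a variant of boosting by filtering [27] and smooth boosting [28].

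**Lemma 4.** *Let $\varepsilon'=\varepsilon/2$ and $T=\lceil16\gamma^{-2}(1+\ln(q/\varepsilon'))\rceil$. Under the hypothesis of Theorem 1, one can use $3Tm_0/\varepsilon'$ samples and at most $T$ calls to Theorem 6, with $\Lambda'=4\Lambda/\varepsilon'$, to compute a sum $f$ of at most $T$ rules. With probability at least $1-2Te^{-C'n}$, it is correct outside a set of $\mu$-measure less than $\varepsilon'$.*

*Proof.* Start from $f=0$ and $\theta=\ln(\varepsilon'/q)$. Define

$$z_{ijc}=e^{\theta-\gamma\sigma f(i,j,c)/2},\qquad Z_{ij}=\sum_{(c,\sigma)\in S_{ij}}z_{ijc},$$

$$W=\mathbb E_\mu\frac{Z_{ij}}{1+Z_{ij}},\qquad \Phi=\frac1{\varepsilon'}\,\mathbb E_\mu\ln(1+Z_{ij})-\theta .$$

Initially $\Phi\le1+\ln(q/\varepsilon')$.

In each of $T$ rounds, draw $3m_0/\varepsilon'$ fresh samples. From a sample $(i,j)$, select the example $(i,j,c,\sigma)$ with probability $z_{ijc}/(1+Z_{ij})$, and select nothing with the remaining probability. If at least $m_0$ examples are selected, apply Theorem 6 to the first $m_0$ and add the resulting rule to $f$. Otherwise increase $\theta$ by $1/2$.

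By Chernoff's bound, it is overwhelmingly likely that the first case occurs only if $W\ge\varepsilon'/4$, and the second only if $W\le\varepsilon'/2$.

In the first case, the selected examples are independent draws from a distribution $\nu$ whose marginal on pairs is at most $4\mu/\varepsilon'$. Under $\nu$, the outliers have probability at most $(8/\varepsilon)\cdot\varepsilon/(160p^2)=\kappa/4$. Theorem 6 therefore gives $\mathbb E_\nu[\sigma h]\ge\gamma$. Using $\ln(1+Z')-\ln(1+Z)\le(Z'-Z)/(1+Z)$, the change in $\Phi$ is at most

$$\frac W{\varepsilon'}\,\mathbb E_\nu\big[e^{-\gamma\sigma h/2}-1\big]\le\frac W{\varepsilon'}\Big(-\frac{\gamma^2}2+\frac{\gamma^2}4\Big)\le-\frac{\gamma^2}{16}.$$

In the second case, the change is at most $(e^{1/2}-1)W/\varepsilon'-1/2<-1/16\le-\gamma^2/16$.

After $T$ rounds, $\Phi\le0$. At a pair where $f$ is not correct, $Z_{ij}\ge e^\theta$. If such pairs had measure at least $\varepsilon'$, we would get $\Phi\ge\ln(1+e^\theta)-\theta>0$, a contradiction. □

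### B. Locating the Entries

Applying Lemma 4 to all cuts would cost a factor $\log L$ in samples. We avoid it with two passes. The first produces a short list of locations for each entry, and the second chooses among them. Write $I_{ij}\cap\mathcal T=\{t_{k^-},\dots,t_{k^+}\}$.

---

**Algorithm 2** Interval Completion

1: Apply Lemma 4 with $S_{ij}$ containing $c_{k^--1}$ if $k^->1$, and $c_{k^+}$ if $k^+<L$. Call the result $f_1$.

2: For every pair, let $J_{ij}$ consist of $1$, $L$ and all $1<k<L$ with $f_1(i,j,c_{k-1})\ne f_1(i,j,c_k)$. *Retain* the cuts whose index is within $w$ of $J_{ij}$.

3: With fresh samples, apply Lemma 4 with $S_{ij}$ equal to the retained cuts outside $I_{ij}$. Call the result $f_2$.

4: Output $\hat M_{ij}=t_k$, where $c_k$ is the smallest retained cut with $f_2(i,j,c_k)\le0$. If there is none, output $t_L$.

---

*Proof of Theorem 1.* Suppose that both applications of Lemma 4 succeed. Then $f_1$ and $f_2$ are both correct outside a set of measure at most $\varepsilon$. Consider a pair at which they are.

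The list $J_{ij}$ meets $[k^-,k^+]$. This is immediate if $k^-=1$ or $k^+=L$. Otherwise it follows from $f_1(i,j,c_{k^--1})>0>f_1(i,j,c_{k^+})$.

Since $k^+-k^-<w$, the cut $c_{k^+}$ is retained whenever $k^+<L$, and $f_2$ is negative there. At every retained cut of index less than $k^-$, the function $f_2$ is positive. Step 4 thus selects an index in $[k^-,k^+]$, and $\hat M_{ij}\in I_{ij}$.

It remains to count samples. The first pass has $q=2$ and uses $T_1=O(r^6\log(1/\varepsilon))$ rounds. For a fixed rule and pair, the last two expressions in (5) have degrees at most 1 and 2 in $c$. Those that do not vanish identically have at most three real zeros in total, so the rule changes value at most six times along the grid. Hence $|J_{ij}|\le6T_1+2$.

The second pass therefore has $q\le(2w+1)(6T_1+2)$ and uses $T_2=O(r^6\log(rw/\varepsilon))$ rounds. The total number of samples is $6(T_1+T_2)m_0/\varepsilon$, which is (1).

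Our standing assumptions give $T_1+T_2=O(n^7)$, so the failure probability is at most $2^{-n}$ when $C$ is large. The running time is that of the calls to Theorem 6, plus the time to evaluate $f_1$ and $f_2$ at all pairs and cuts. Both are within the stated bound. □

The output is itself a network coordinate system. Each node stores its weight matrices and vectors, which amount to $O(r^8\log(rw/\varepsilon))$ numbers. An estimate $\hat M_{ij}$ is computed from the data of its two endpoints, the grid and the shared offsets $\tau$.

## VII. Concluding Remarks

We have shown that a low-rank matrix, or its entrywise product with a distance matrix, can be predicted on most pairs at essentially the level of its multiplicative noise. The number of random probes per node is polynomial in the rank and the dimension. It does not depend on the network size, the coherence or the dynamic range.

The algorithm is a theoretical one. Its running time is exponential in a polynomial of $r\Lambda/\varepsilon$, and the exponent 14 is far from the lower bound of Proposition 5. Its output need not have low rank, and it does not recover $D$ and $F$ separately. We make no claim about the accuracy of IS-$p$ itself. The main open question is whether the guessing in Algorithm 1 can be avoided, so that both time and samples become polynomial in the rank.

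## Appendix: Proof for Lemma 2

Let $x$ be a uniformly chosen copy of a codeword drawn from $\pi$, and define

$$\Psi(A)=\mathbb E\ln\|Ax\|^2-\frac2p\ln|\det A| .$$

The $p$ copies of a codeword form a matrix with determinant $\pm\delta^r$. Hadamard's inequality gives $\prod_k\|Ax^k\|\ge|\det A|\,\delta^r$. Hence $\Psi(A)\ge2\ln\delta$ for every invertible $A$.

Start with $A=I$. Let $\tilde x=Ax/\|Ax\|$ and $B=\mathbb E[\tilde x\tilde x^\top]-I/p$. The matrix $B$ is symmetric, has trace zero, and satisfies $\|B\|_F\le1$. If $\|B\|_F\le\beta/4$, we are done. Otherwise, replace $A$ by $(I-B/2)A$, which is again invertible.

Since $\mathbb E[\tilde x^\top B\tilde x]=\|B\|_F^2$, the first term of $\Psi$ changes by

$$\mathbb E\ln\|(I-B/2)\tilde x\|^2\le\mathbb E\Big[-\tilde x^\top B\tilde x+\tfrac14\|B\tilde x\|^2\Big]\le-\tfrac34\|B\|_F^2 .$$

Using $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$, together with $p\ge2$, the second term changes by

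$$-\frac2p\ln\det(I-B/2)\le\frac2p\Big(\tfrac12\mathrm{tr}\,B+\tfrac14\|B\|_F^2\Big)\le\tfrac14\|B\|_F^2 .$$

Each step therefore decreases $\Psi$ by at least $\|B\|_F^2/2>\beta^2/32$. The iteration stops after $O(1+\beta^{-2}\ln(\max\|x\|/\delta))$ steps. Rounding the entries of $B$ to $O(\log(p/\beta))$ bits preserves half of the decrease and keeps the bit size of $A$ polynomial. □
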